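# Trading Drift for Dependence: Minimax Rates for Agnostic Meta-Learning with Convex Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta-learner selects one of $N$ shared representations from $T$ tasks with $m$ examples each. Existing agnostic guarantees for convex losses contain a term of order $m^{-1/2}$ that no number of tasks removes. We determine the minimax excess risk for convex Lipschitz heads of dimension $k$, for all values of the parameters. Up to one factor of $\ln m$, it equals
$$
\min\Big\{1,\sqrt{\tfrac{\ln N}{T}}\Big\}+\min\Big\{\tfrac1{\sqrt m},\sqrt{\tfrac{k}{mJ}}\Big\},\qquad J=\min\Big\{m,\ \ln\big(e+\tfrac{T}{\ln N}\big)\Big\}.
$$
Thus $\widetilde\Theta(\min\{\sqrt k/\varepsilon,1/\varepsilon^2\})$ examples per task are necessary and sufficient for excess risk $\varepsilon$. With a ridge penalty $\lambda\ge\varepsilon$, the answer becomes $\widetilde\Theta(\min\{\sqrt{k/(\lambda\varepsilon)},1/(\lambda\varepsilon)\})$. The analysis parallels a recent decomposition of replay generalization into centroid drift and dependence. We show that signed proxies exchange the first term for the second, at a rate that no learner can substantially improve.

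## I. Introduction

Meta-learning uses data from many tasks to choose a representation on which a head is later fitted for each new task [2], [3]. Often the tasks are plentiful but small, as when each task is one user. Aliakbarpour et al. [5] asked for the minimum number of examples per task that permits meta-learning from finitely many tasks. For realizable halfspaces over $k$ features they showed that the answer is $k+2$, whatever the accuracy.

The agnostic version of this question is different. A representation must now be scored by the risk of its best head, and $m$ examples estimate that risk with a bias. Averaging over tasks removes the noise but retains the bias. Accordingly, agnostic guarantees for classification [5] and for Lipschitz losses [3], [4] require at least order $1/\varepsilon^2$ examples per task. We answer the agnostic question for convex Lipschitz heads, which include hinge, logistic and absolute-loss predictors on arbitrary bounded features.

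A similar finite-sample bias arises in continual learning. Gong, Zhang, Wen and Liu [1] split a network at a layer and compare each finite replay buffer with its conditional average, the *centroid*. This separates a drift of the centroid from an information-theoretic dependence term. Meta-learning has the same structure, because every task is seen only through a small proxy. Here, however, only the dependence term decreases with the number of tasks. It therefore pays to redesign the proxy so that it has less drift, even at the price of much more dependence.

Two difficulties arise. First, the optimal risk is a nonsmooth functional of an infinite-dimensional distribution, so Taylor expansion does not remove its bias. Second, our bias correction applies only to vector means, and each use consumes examples. We must therefore solve a nonsmooth convex problem with very few mean evaluations.

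Our contributions are the following:

- We determine the minimax risk jointly in $k,m,T,N$ and the ridge parameter, up to logarithmic factors in $m$.
- We construct signed proxies of mass $e^{j}$ and drift $\widetilde O(\sqrt{k/(mj)})$, using a Langevin-type optimizer that needs only $O(\ln m)$ mean evaluations.
- We prove a matching lower bound for all learners. It shows in particular that no number of examples independent of $\varepsilon$ suffices.

## II. Related Work

### A. Meta-learning with few examples per task

We use the criterion of Baxter [2]. Maurer et al. [3] analyze empirical risk minimization with Lipschitz losses and linear heads, and Denevi et al. [4] analyze within-task stochastic gradient descent. Both bounds contain an $m^{-1/2}$ term. Much smaller tasks suffice under a well-specified linear model [7] or under realizability [5], [6]. Alon et al. [6] study the error as a function of both $m$ and $T$, and leave the agnostic case to future work.

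### B. Information-theoretic analysis

The terms centroid, drift and dependence are taken from [1], where a similar split serves as a diagnostic for a given algorithm. We bound dependence by the inequality of Xu and Raginsky [8]. As in [1], we analyze noisy updates of the layers above the split. We need a multiplicative comparison between centroid and population, which we obtain from the known generalization property of differential privacy [18], [19].

### C. Bias correction and variance reduction

Polynomial approximation and moment matching are standard tools for nonsmooth functionals [9]. The closest earlier rates concern populations of Bernoulli parameters [10], [11], where the scales $1/m$ and $1/\sqrt{m\ln T}$ appear. That setting corresponds to a one-dimensional linear loss. Kong and Valiant [12] use polynomials to estimate the optimal least-squares risk. Multilevel debiasing [13] needs occasional very large samples, which a fixed $m$ forbids.

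Our mean estimator translates the quantum algorithms of [14], [15] into a signed classical procedure, in the spirit of the polynomial method [16]. Our optimizer combines control variates [17] with private gradient descent [18].

## III. Problem Setup and Signed Proxies

**Notations.** We write $Ph=\int h\,dP$, and $\|M\|_1$ for the total variation norm of a signed measure. Vector norms are Euclidean. All spaces are standard Borel and all maps are measurable. The letters $c,C$ denote positive universal constants that may change between occurrences. Throughout, $m,N\ge2$ and $L=\lceil8\ln m\rceil$.

### A. Agnostic Meta-Learning

A *problem* consists of an example space $\mathcal Z$, a set $\Phi$ of at most $N$ representations, a nonempty closed convex subset $\mathcal W$ of the unit ball of $\mathbb R^k$, and a loss $\ell:\Phi\times\mathcal W\times\mathcal Z\to[0,2]$. The loss is convex in the head $w$, with subgradients $\partial\ell$ of norm at most one. Its dependence on the representation is arbitrary. For $\lambda\in[0,1]$, put $\ell_\lambda=\ell+\frac\lambda2\|w\|^2$. The unregularized case is $\lambda=0$.

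A task is a distribution $P$ on $\mathcal Z$, and an environment $\Pi$ is a distribution over tasks. Define
$$
\mathrm{opt}_\phi(P)=\min_{w\in\mathcal W}P\ell_\lambda(\phi,w,\cdot),\qquad \mathcal L(\phi)=\mathbb E_{P\sim\Pi}\,\mathrm{opt}_\phi(P).
$$
The learner sees independent datasets $S_1,\dots,S_T$, where $P_i\sim\Pi$ and $S_i\sim P_i^m$, and outputs $\hat\phi\in\Phi$. The minimax excess risk is
$$
\mathcal E=\sup_{\text{problems}}\ \inf_{\hat\phi}\ \sup_\Pi\ \Big[\mathbb E\,\mathcal L(\hat\phi)-\min_{\phi}\mathcal L(\phi)\Big].
$$

### B. Proxies and Centroids

Fix a representation $\phi$ and a task $P$.

*(i) Signed proxy.* A proxy maps a dataset $S\in\mathcal Z^m$ to a signed measure $M_{\phi,S}$ on head–example pairs. Its score is $g_\phi(S)=\int\ell_\lambda(\phi,w,z)\,dM_{\phi,S}$. Its *mass* is $\Gamma=\sup_{\phi,S}\|M_{\phi,S}\|_1$.

*(ii) Centroid.* The centroid is $Q_{\phi,P}=\mathbb E_{S\sim P^m}M_{\phi,S}$. For empirical risk minimization, the proxy pairs the fitted head with a random training example. The centroid is then their joint law, the analogue of the replay centroid of [1].

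*(iii) Drift.* The drift is
$$
\mathcal K=\sup_{\phi,P}\Big|\int\ell_\lambda(\phi,w,z)\,dQ_{\phi,P}-\mathrm{opt}_\phi(P)\Big|.
$$

## IV. A Drift–Dependence Characterization of the Minimax Risk

This section states the decomposition, the achievable trade-off between its two terms, and the resulting minimax rate. Proofs appear in Appendix B.

### A. Main Decomposition

**Theorem IV.1 (Drift–Dependence Bound).** *If $\hat\phi$ minimizes $\sum_{i\le T}g_\phi(S_i)$, then*
$$
\mathbb E\,\mathcal L(\hat\phi)-\min_\phi\mathcal L(\phi)\le\underbrace{2\mathcal K}_{\text{drift}}+\underbrace{3\Gamma\sqrt{2I(S_{1:T};\hat\phi)/T}}_{\text{dependence}},\qquad I(S_{1:T};\hat\phi)\le\ln N .
$$

Many tasks can pay for a large mass. The next theorem quantifies the drift that this buys. Write
$$
\Psi_\lambda(\beta)=\min\{\beta,\beta^2/\lambda\},\qquad\Psi_0(\beta)=\beta .
$$

**Theorem IV.2 (Drift–Mass Trade-off).** *Every problem admits:*

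*(a) a proxy with $\Gamma=1$ and $\mathcal K\le C\,\Psi_\lambda(m^{-1/2})$;*

*(b) for each integer $j$ with $L^2\le j\le m/13$, a proxy with $\Gamma\le e^j$ and $\mathcal K\le C\,\Psi_\lambda\big(L\sqrt{k/(mj)}\big)$.*

Part (a) is the classical stochastic gradient rate. Part (b) is constructed in Section V.

### B. The Minimax Rate

**Theorem IV.3 (Minimax Risk).** *Let $k,T\ge1$, $m,N\ge2$ and $\lambda\in[0,1]$. Put*
$$
J=\min\Big\{m,\ln\Big(e+\frac T{\ln N}\Big)\Big\},\quad \rho=\min\Big\{\frac1{\sqrt m},\sqrt{\frac k{mJ}}\Big\},\quad\kappa=\min\Big\{1,\sqrt{\frac{\ln N}T}\Big\}.
$$
*Then*
$$
c\,\big(\Psi_\lambda(\rho)+\kappa\big)\ \le\ \mathcal E\ \le\ C\,\big(\Psi_\lambda(\rho\ln m)+\kappa\big).
$$

For $k<m$ there are three regimes. While $J\le k$, we have $\rho=m^{-1/2}$ and the classical rate is optimal. For $k<J<m$, additional tasks reduce $\rho$ like $J^{-1/2}$. At $J=m$, it reaches $\sqrt k/m$ and decreases no further.

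For the two corollaries, let $\varepsilon$ be below a universal constant and put $\bar\varepsilon=\sqrt{\varepsilon\max\{\varepsilon,\lambda\}}$. Then $\Psi_\lambda(\beta)\le\varepsilon$ exactly when $\beta\le\bar\varepsilon$. Both corollaries follow by solving the bounds above for $m$ or $J$, with Theorem IV.2(a) supplying the upper bound $C/\bar\varepsilon^2$.

**Corollary IV.4 (Examples per Task).** *The least $m$ such that, for every $N$, some finite $T$ gives $\mathcal E\le\varepsilon$ satisfies*
$$
c\min\Big\{\frac{\sqrt k}{\bar\varepsilon},\frac1{\bar\varepsilon^2}\Big\}\le m\le C\min\Big\{\frac{\sqrt k\ln(1/\varepsilon)}{\bar\varepsilon},\frac1{\bar\varepsilon^2}\Big\}.
$$

**Corollary IV.5 (Number of Tasks).** *If $C\sqrt k\ln(1/\varepsilon)/\bar\varepsilon\le m\le c/\bar\varepsilon^2$, the least $T$ with $\mathcal E\le\varepsilon$ satisfies*
$$
\frac{ck}{m\bar\varepsilon^2}\le\ln\Big(e+\frac T{\ln N}\Big)\le\frac{Ck\ln^2(1/\varepsilon)}{m\bar\varepsilon^2}.
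$$

For fixed $k$, a representation can thus be selected from roughly the square root of the number of examples needed to fit one head.

*Remark IV.6 (Empirical risk minimization is suboptimal).* Take $\lambda=0$, $\mathcal W=[-1,1]$ and a uniform sign $y$. Let two representations have losses $1-yw$ and $1-w/(2\sqrt m)$. The first has optimal risk $1$. By Khintchine's inequality, its expected empirical optimum is at most $1-1/\sqrt{2m}$. As $T\to\infty$, empirical risk minimization selects it and loses $1/(2\sqrt m)$, whereas the minimax risk is $O(\ln m/m)$.

*Remark IV.7 (Infinite classes).* Replacing $\Phi$ by an $\varepsilon$-cover in the supremum norm of the loss costs at most $\varepsilon$. The upper bounds therefore apply to norm-bounded networks on bounded inputs, with $\ln N$ replaced by the metric entropy.

## V. Operationalizing the Drift Term

We first show how to simulate an accurate Gaussian observation of a mean. We then give an optimizer that needs few such observations.

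### A. A Signed Proxy with a Gaussian Centroid

**Proposition V.1 (Gaussian Probe).** *Let $v:\mathcal Z\to\mathbb R^k$ satisfy $\|v\|\le1$. Let $b\ge1$ and $L\le j\le m$ be integers, and put $s=12L/(j\sqrt b)$. From $(2j+1)b$ examples one can form a signed measure $M$ on $\mathbb R^k$ with $\|M\|_1\le e^{j/3}$ such that, for every $P$,*
$$
\big\|\mathbb EM-\mathcal N(Pv,s^2I)\big\|_1\le3m^{-3}.
$$

An ordinary average of these examples can fluctuate by order $1/\sqrt{jb}$ in a given direction. The centroid of the probe is narrower by a factor of order $\sqrt j/L$.

### B. Langevin Descent with Inherited Minorants

Fix $\phi$, $P$ and $\lambda\in(0,1]$. Write $f(w,z)=\ell(\phi,w,z)$ and $F(w)=Pf(w,\cdot)+\frac\lambda2\|w\|^2$, with minimizer $w^*$. Choose any $w^\circ\in\mathcal W$. Set $v_1(z)=\partial f(w^\circ,z)$ and $\sigma=2000\sqrt L$. Stage $t=1,\dots,K$ has a noise level $s_t$ and a sample size $n_t$, and proceeds as follows.

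1. Draw a vector from $\mathcal N(Pv_t,s_t^2I)$, and let $\theta_t$ be its projection onto the unit ball.
2. Draw $n_t$ fresh examples, with empirical measure $\hat P$. Define $g(w)=\theta_t+\hat P[\partial f(w,\cdot)-v_t]$.
3. Put $R=n_t^2$ and $w_1=w^\circ$. For $i\le R$, with independent $G_i\sim\mathcal N(0,I)$, set
$$
w_{i+1}=\mathrm{Proj}_{\mathcal W}\Big(w_i-\frac{2}{\lambda(i+1)}\big(g(w_i)+\lambda w_i+\sigma G_i\big)\Big).
$$
4. With weights $\omega_i=2i/(R(R+1))$, define $v_{t+1}(z)=\sum_{i\le R}\omega_i\,\partial f(w_i,z)$. Let $u_t=w_i$ with probability $\omega_i$.

**Proposition V.2 (Contraction).** *Suppose $\beta_t=\sqrt{k(L/n_t^2+s_t^2)}$ is nonincreasing and $\beta_t\le2^{K-t}\beta$. Then*
$$
\mathbb EF(u_K)-F(w^*)\le C\big(\beta^2/\lambda+e^{-L}\big)+8^{-K}.
$$

The vector $v_t(z)$ is the slope of an affine minorant of $f(\cdot,z)$, inherited from the previous stage. The examples are used only to estimate the residual above this minorant. The residual is nonnegative, and the injected noise keeps its centroid value within one percent of its population value. The error therefore contracts from stage to stage, with no smoothness assumption.

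## VI. Limitations

Our bounds differ by a factor of $\ln m$ when $\lambda=0$ and by at most $\ln^2m$ in general. They concern proper learners and convex heads, and do not settle the zero–one loss. The factor $\sqrt k$ in the lower bound uses hinge loss with heads in a polytope, so particular head sets may be easier.

The criterion measures the quality of the representation. Fitting a head on a new task still has its usual sample cost. We make no claim of computational efficiency, and Corollary IV.5 shows that large savings per task require exponentially many tasks for every learner.

## VII. Conclusion

The $m^{-1/2}$ term in agnostic meta-learning with convex heads is the drift of a particular proxy. Signed proxies reduce it to $\sqrt k/m$, up to a logarithm, and pay with a dependence term that more tasks can absorb. This exchange determines the minimax risk in all parameter regimes.

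## Appendix A. Prerequisite Definitions and Lemmas

**Lemma A.1 ([8]).** Let $S_1,\dots,S_T$ be i.i.d. and $|g_\phi|\le B$. Put $\bar g(\phi)=\mathbb Eg_\phi(S_1)$ and $\hat g(\phi)=\frac1T\sum_ig_\phi(S_i)$. Then every $\hat\phi$ satisfies $|\mathbb E[\bar g(\hat\phi)-\hat g(\hat\phi)]|\le B\sqrt{2I(S_{1:T};\hat\phi)/T}$.

**Lemma A.2 ([21]).** The average $D$ of $b$ independent centered vectors of norm at most $2$ satisfies $\Pr(\|D\|\ge2u/\sqrt b)\le2e^{-u^2/2}$.

**Lemma A.3 (Weighted descent [22]).** Let $w_1\in\mathcal W$, $w_{i+1}=\mathrm{Proj}_{\mathcal W}(w_i-\frac{2d_i}{\lambda(i+1)})$ and $\omega_i=\frac{2i}{R(R+1)}$. For arbitrary vectors $d_i$ and all $u\in\mathcal W$,
$$
\sum_{i\le R}\omega_i\Big[\langle d_i,w_i-u\rangle-\frac\lambda2\|w_i-u\|^2\Big]\le\frac2{\lambda R^2}\sum_{i\le R}\|d_i\|^2 .
$$

*Proof.* Projection is nonexpansive, so $i$ times the bracket is at most
$$
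\tfrac\lambda4\big[i(i-1)\|w_i-u\|^2-i(i+1)\|w_{i+1}-u\|^2\big]+\|d_i\|^2/\lambda.
$$
Summing over $i$ telescopes the first term. ∎

**Definition A.4.** A randomized function $Y$ of a dataset is $(\epsilon_0,\delta)$-private if $\Pr(Y(S)\in E)\le e^{\epsilon_0}\Pr(Y(S')\in E)+\delta$ for all events $E$ and all $S,S'$ differing in one example.

**Lemma A.5 (Gaussian composition [20]).** Suppose each of $R$ adaptively chosen vector statistics changes by at most $\Delta$ in norm when one example is replaced. Releasing them with independent $\mathcal N(0,\sigma^2I)$ noise is $(x+2\sqrt{x\ln(1/\delta)},\delta)$-private, where $x=R\Delta^2/(2\sigma^2)$.

**Lemma A.6 (Multiplicative centroid bound; cf. [18], [19]).** Let $Y$ be an $(\epsilon_0,\delta)$-private function of $S\sim P^n$, with $e^{\epsilon_0}\le1+\gamma$. If $0\le h\le4$, then
$$
|\mathbb E\hat Ph(Y,\cdot)-\mathbb EPh(Y,\cdot)|\le\gamma\,\mathbb EPh(Y,\cdot)+4\delta .
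$$

*Proof.* Let $Y'$ be computed after replacing $z_i$ by an independent copy. Then $\mathbb Eh(Y',z_i)=\mathbb EPh(Y,\cdot)$. Integrating Definition A.4 over level sets of $h$ bounds each of $\mathbb Eh(Y,z_i)$ and $\mathbb Eh(Y',z_i)$ by $e^{\epsilon_0}$ times the other, plus $4\delta$. Average over $i$. ∎

**Lemma A.7 (Bernstein; see [23]).** Let $h$ be a polynomial of degree at most $q$, where $q\ge1$, and let $B=\max_{[-1,1]}|h|$. Then:

- (a) $|h'(t)|\le qB/\sqrt{1-t^2}$ for $|t|<1$;
- (b) for $r\ge1$, the coefficient of $t^r$ has modulus at most $B(eq/r)^r$;
- (c) $\max_{[-1,1]}\big|h(t)-|t|\big|\ge c/q$.

Part (b) is Cauchy's estimate at radius $r/q$, applied with Bernstein's growth bound $|h(\zeta)|\le B(|\zeta|+\sqrt{1+|\zeta|^2})^q\le Be^{q|\zeta|}$.

**Lemma A.8 (Gilbert–Varshamov; see [24]).** For all sufficiently large $d$, there is a set $\mathcal C\subset\{\pm1\}^d$ with $|\mathcal C|\le2^{d/8}$ that contains the all-ones vector and whose uniform distribution is uniform on every set of at most $d/100$ coordinates. One takes the $\pm1$ image of the dual of a linear code of rate at least $7/8$ and distance greater than $d/100$.

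**Lemma A.9 (Assouad; see [25]).** Let $\mathrm{Hel}^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. This quantity is subadditive over products and at most $\|\mu-\nu\|_1$. Suppose laws indexed by $\{0,1\}^n$ satisfy $\mathrm{Hel}^2\le1/4$ for all neighboring indices. Then every estimator of the index has expected Hamming error at least $n/4$ under some index.

## Appendix B. Omitted Proofs

### A. Proof of Theorem IV.1

Use the notation of Lemma A.1. We have $|g_\phi|\le3\Gamma$ and $|\bar g(\phi)-\mathcal L(\phi)|\le\mathcal K$. If $\phi^*$ minimizes $\mathcal L$, then $\mathbb E\hat g(\hat\phi)\le\mathbb E\hat g(\phi^*)\le\mathcal L(\phi^*)+\mathcal K$. Also $\mathbb E\mathcal L(\hat\phi)\le\mathbb E\bar g(\hat\phi)+\mathcal K$. Lemma A.1 connects the two inequalities. The information is at most $\ln N$ because $\hat\phi$ takes at most $N$ values. ∎

### B. Proof of Theorem IV.2

We use Propositions V.1 and V.2, which are proved independently below.

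*Reduction to a positive ridge.* Suppose that, for each $\lambda'\in(0,1]$, a procedure returns a head with expected suboptimality at most $C\beta^2/\lambda'$ for ridge $\lambda'$. If $\beta\le1$, run it with $\lambda'=\max\{\lambda,\beta\}$. Its suboptimality for ridge $\lambda$ is at most $C\beta^2/\lambda'+(\lambda'-\lambda)/2\le C\Psi_\lambda(\beta)$. If $\beta>1$, every head satisfies this last bound. It therefore suffices to bound suboptimality by $C\beta^2/\lambda$ for $\lambda>0$.

*Part (a).* Apply Lemma A.3 with $R=m$ and $d_i=\partial f(w_i,z_i)+\lambda w_i$, so that $\|d_i\|\le2$. Since $z_i$ is independent of $w_i$,
$$
\sum_i\omega_i\big(\mathbb EF(w_i)-F(w^*)\big)\le\frac8{\lambda m}.
$$
The proxy $\sum_i\omega_i\delta_{(w_i,z_i)}$ has mass one and expected score $\sum_i\omega_i\mathbb EF(w_i)$.

*Part (b).* Set
$$
K=\lceil\ln m\rceil,\quad b=\Big\lfloor\frac m{13j}\Big\rfloor,\quad j_t=L+\lfloor2^{t-K}j\rfloor,\quad n_t=j_tb,\quad s_t=\frac{12L}{j_t\sqrt b}.
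$$
Then $b\ge m/(26j)$, $j_t\ge2^{t-K}j$ and $\sum_tj_t\le L^2+2j\le3j$. Proposition V.2 applies with $\beta=CL\sqrt{k/(mj)}$. Both $e^{-L}$ and $8^{-K}$ are at most $m^{-2}$, so the ideal procedure has suboptimality at most $C\beta^2/\lambda$.

Now replace the Gaussian draw in stage $t$ by the probe for $v_t$ with parameters $(j_t,b)$, computed on fresh examples. The stage uses at most $4j_tb$ examples. All stages together use at most $12jb\le m-1$, so $z_m$ can be kept aside.

Take the state after a stage to be its trajectory together with $u_t$. For fixed data, stage $t$ is a signed kernel between states, namely the probe followed by the Markov kernel of the remaining steps. Its norm is at most $e^{j_t/3}$. Compose these kernels, let $M'_S$ be the resulting signed law of $u_K$, and define the proxy as $M'_S\otimes\delta_{z_m}$. Its mass is at most $e^{j}$.

The kernels depend on disjoint blocks of data. By Fubini's theorem, the expectation of their composition is the composition of their expectations. Each expected kernel is within $3m^{-3}$ of the ideal Markov kernel, uniformly in the state. Hence
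$$
\big\|\mathbb EM'_S-\text{ideal law of }u_K\big\|_1\le(1+3m^{-3})^K-1\le Cm^{-2}.
$$
The expected score is $\int F\,d(\mathbb EM'_S)$, and $0\le F\le3$. The replacement therefore adds at most $Cm^{-2}\le C\Psi_\lambda(\beta)$ to the drift. ∎

### C. Proof of Theorem IV.3: Upper Bound

Since $\mathcal E\le3$, we may assume $\kappa=\sqrt{\ln N/T}$. Put $j=\lfloor J/13\rfloor$, and note that $\rho\ge1/\sqrt{mJ}\ge1/m$.

If $\rho=m^{-1/2}$ or $j<L^2$, then $m^{-1/2}\le C\rho\ln m$. Theorems IV.1 and IV.2(a) give the claim.

Otherwise $L^2\le j\le m/13$, $j\ge J/26$ and $\rho=\sqrt{k/(mJ)}$. Theorem IV.2(b) gives drift at most $C\Psi_\lambda(\rho\ln m)$. Moreover $T/\ln N\ge e^J-e\ge e^J/2$. The dependence term is therefore at most
$$
6e^{J/13-J/2}\le6m^{-2}\le6\Psi_\lambda(\rho).\qquad∎
$$

### D. Proof of Theorem IV.3: Lower Bound

We first construct a support function that polynomials approximate poorly.

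**Lemma B.1.** For all integers $k,q\ge1$, there are an integer $d$ with $c\min\{k,q\}\le d\le k$ and a set $\mathcal C\subset\{\pm1\}^d$ with the following properties. The set has mean zero and contains the all-ones vector. The function
$$
H(x)=\frac1d\max_{u\in\mathcal C}\langle u,x\rangle
$$
has uniform distance at least $cd/q$ on $[-1,1]^d$ from every polynomial of total degree at most $q$.

*Proof.* Let $d_0\ge200$ be a large constant. If $\min\{k,q\}<d_0$, take $d=1$ and $\mathcal C=\{\pm1\}$, and use Lemma A.7(c). Otherwise take $d=\min\{k,q\}$ and $\mathcal C$ from Lemma A.8. Put $a=d/(400eq)$. Suppose that a polynomial $p$ of degree at most $q$ is within $a/8$ of $H$.

Let $X$ be uniform on $\mathcal C$ and $X'$ uniform on $\{\pm1\}^d$. Then $H(aX)=a$. The sub-Gaussian maximal inequality gives $\mathbb EH(aX')\le a\sqrt{2\ln|\mathcal C|/d}\le a/2$. Consequently,
$$
\mathbb Ep(aX)-\mathbb Ep(aX')\ge a/4.\tag{1}
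$$

Write $p=\sum_rp_r$ in homogeneous parts. For a sign vector $x$, define
$$
h(t)=\frac{p(tx)-p(0)}t=\sum_{r\ge0}p_{r+1}(x)t^r,\qquad B=\max_{[-1,1]}|h|.
$$
On $[-1,1]$ we have $|p(tx)-p(0)|\le|t|+a/4$. Thus $|h(t)|\le1+aq\le2d$ when $1/(4q)\le|t|\le1$. On the remaining interval, $|h'|\le2qB$ by Lemma A.7(a). Hence $B\le2d+B/2$, that is, $B\le4d$. For $r\ge d/200$, Lemma A.7(b) now gives
$$
a^{r+1}|p_{r+1}(x)|\le4da\,(eaq/r)^r\le4da\,2^{-r}.
$$

Parts of degree at most $d/100$ have equal means under $X$ and $X'$. Every other part has degree $r+1$ with $r\ge d/200$. The left side of (1) is therefore at most $16da\,2^{-d/200}$. This contradicts (1) when $d_0$ is large. ∎

The next lemma passes from two representations to $N$. Put $n=\lfloor\log_2N\rfloor\ge\frac12\ln N$.

**Lemma B.2.** Suppose a problem has representations $\phi^0,\phi^1$ and environments $\Pi_0,\Pi_1$ such that $\mathcal L(\phi^{1-b})-\mathcal L(\phi^b)\ge g$ under $\Pi_b$, for $b=0,1$. Let $\mu_b$ be the law of one dataset under $\Pi_b$. If $\mathrm{Hel}^2(\mu_0,\mu_1)\le n/(4T)$, then $\mathcal E\ge g/4$.

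*Proof.* Give each task a uniform type $\tau\in\{1,\dots,n\}$, recorded in its examples. For $\vartheta\in\{0,1\}^n$, let $\phi_\vartheta$ act as $\phi^{\vartheta_\tau}$ on type $\tau$. Let the environment $\Pi_\vartheta$ draw tasks of type $\tau$ from $\Pi_{\vartheta_\tau}$.

Under $\Pi_\vartheta$, the excess risk of $\phi_{\vartheta'}$ is at least $g/n$ times the Hamming distance between $\vartheta$ and $\vartheta'$. For neighboring indices, the laws of all $T$ datasets have squared Hellinger distance at most $T\,\mathrm{Hel}^2(\mu_0,\mu_1)/n\le1/4$. Apply Lemma A.9. ∎

*The term $\kappa$.* Take $\mathcal W=\{0\}$, $\mathcal Z=\{0,1\}$ and $\ell(\phi^b,0,z)=\mathbf 1\{z\ne b\}$. Under $\Pi_b$, the task is $\delta_b$ with probability $(1+g)/2$ and $\delta_{1-b}$ otherwise. The risk gap is $g$, and $\mathrm{Hel}^2=2(1-\sqrt{1-g^2})\le2g^2$. Choosing $g=\min\{1,\sqrt{n/(8T)}\}$ gives $\mathcal E\ge c\kappa$.

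*The term $\Psi_\lambda(\rho)$.* Put $J'=\ln(e+T/\ln N)$ and $q=\min\{m,\lceil6J'\rceil\}$, so that $J\le q\le7J$. Take $d,\mathcal C,H$ from Lemma B.1.

By the Hahn–Banach and Riesz theorems, some signed measure of norm one on $[-1,1]^d$ annihilates all polynomials of degree at most $q$ and integrates $H$ to at least $cd/q$. Since it annihilates constants, it equals $\frac12(\nu_1-\nu_0)$ for probability measures $\nu_0,\nu_1$. Let $\pi_b$ be $\nu_b$ scaled by $\Delta=\sqrt{q/(4em)}$. The moments of $\pi_0,\pi_1$ agree through degree $q$. By homogeneity of $H$,
$$
g_0:=\frac{\pi_1H-\pi_0H}{2\sqrt d}\ge\frac{c\Delta\sqrt d}q\ge c\sqrt{\frac{\min\{k,q\}}{mq}}\ge c\rho .
$$

For $x\in[-1,1]^d$, let the task $P_x$ draw a uniform index $i\le d$ and a sign $y$ of mean $x_i$. Let $\Pi_b$ draw $x\sim\pi_b$. Put $\zeta=\frac12(\pi_0H+\pi_1H)\in[0,1]$ and $\varrho=\min\{1,g_0/\lambda\}$, with $\varrho=1$ if $\lambda=0$. Define
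$$
\mathcal W=\frac\varrho{\sqrt d}\operatorname{conv}\mathcal C\subset\mathbb R^d\subset\mathbb R^k,\qquad\ell(\phi^1,w,(i,y))=1-yw_i,\qquad\ell(\phi^0,w,(i,y))=1-\zeta w_1 .
$$
These are hinge losses for the features $e_i$ and $\zeta ye_1$.

Without the ridge, the optimal risks are $1-\varrho H(x)/\sqrt d$ and $1-\varrho\zeta/\sqrt d$. Thus $\phi^b$ is better by $\varrho g_0$ under $\Pi_b$. The ridge raises each optimal risk by an amount in $[0,\lambda\varrho^2/2]$. The gap therefore remains at least $\varrho g_0/2=\Psi_\lambda(g_0)/2$.

It remains to compare $\mu_0$ and $\mu_1$. Relative to the uniform measure, $P_x^m$ has density
$$
\prod_{l\le m}(1+y_lx_{i_l})=\sum_{U\subset\{1,\dots,m\}}\ \prod_{l\in U}y_l\prod_{l\in U}x_{i_l}.
$$
Terms with $|U|\le q$ cancel in $\mu_1-\mu_0$. If $q=m$, then $\mu_0=\mu_1$. Otherwise, Cauchy–Schwarz and the orthogonality of the characters $\prod_{l\in U}y_l$ give
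$$
\|\mu_1-\mu_0\|_1^2\le4\sum_{r>q}\binom mr\Delta^{2r}\le4\sum_{r>q}\Big(\frac{em\Delta^2}r\Big)^r\le\frac43\,4^{-q}.
$$
In this case $q\ge6J'$ and $J'\ge1$, so $\mathrm{Hel}^2(\mu_0,\mu_1)\le2^{1-q}\le e^{-J'}/8\le n/(4T)$.

Lemma B.2 yields $\mathcal E\ge c\Psi_\lambda(\rho)$. Averaging the two lower bounds completes the proof. ∎

### E. Proof of Proposition V.1

Put $\theta=Pv$ and $B=j/6$. Let $\chi$ be the square root of the density of $\mathcal N(0,I/(4s^2))$. Let $\mathcal Fh(y)=(2\pi)^{-k/2}\int h(\xi)e^{\mathrm i\langle\xi,y\rangle}d\xi$, which is unitary on $L^2$. For $\psi_*=\mathcal F[\chi e^{-\mathrm i\langle\cdot,\theta\rangle}]$, the function $|\psi_*|^2$ is the density of $\mathcal N(\theta,s^2I)$.

*Construction.* Let $V_0,\dots,V_{2j}$ be averages of $v$ over disjoint batches of size $b$. Let $\tau_l(\xi)$ be $\langle\xi,V_l-V_0\rangle$ clipped to $[-B,B]$. Define
$$
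E(\xi)=e^{-\mathrm i\langle\xi,V_0\rangle}\sum_{r=0}^j\frac{(-\mathrm i)^r}{r!}\tau_1(\xi)\cdots\tau_r(\xi),\qquad\psi=\mathcal F[\chi E].
$$
Define $\psi'$ in the same way from $V_0$ and $\tau_{j+1},\dots,\tau_{2j}$. Let $M$ have density $\operatorname{Re}(\psi\overline{\psi'})$. Since $|E|\le e^B$, we have $\|M\|_1\le\|\psi\|_2\|\psi'\|_2\le e^{j/3}$.

*Centroid.* Given $V_0$, the functions $\psi,\psi'$ are independent and identically distributed. Hence $\mathbb E[M\mid V_0]$ has density $|\psi_0|^2$, where $\psi_0=\mathcal F[\chi E_0]$ and
$$
E_0=e^{-\mathrm i\langle\xi,V_0\rangle}\sum_{r=0}^j\frac{(-\mathrm i\tau)^r}{r!},\qquad\tau(\xi)=\mathbb E[\tau_1(\xi)\mid V_0].
$$
As $|\tau|\le B$, the sum is within $B^{j+1}/(j+1)!\le2^{-j}$ of $e^{-\mathrm i\tau}$.

Draw $\xi$ with density $\chi^2$, independently of the data, and put $X=\langle\xi,V_1-V_0\rangle$. Then $\mathbb E[X\mid\xi,V_0]=\langle\xi,\theta-V_0\rangle$, so
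$$
|E_0(\xi)-e^{-\mathrm i\langle\xi,\theta\rangle}|\le2^{-j}+\mathbb E[(|X|-B)_+\mid\xi,V_0].
$$
The variable $X$ has the law of $\|V_1-V_0\|G/(2s)$, with $G$ an independent standard normal. Lemma A.2 and the Gaussian tail bound give $\Pr(|X|\ge u^2/(s\sqrt b))\le4e^{-u^2/2}$. Equivalently, $\Pr(|X|\ge x)\le4e^{-Lx/B}$. Integrating,
$$
\mathbb E(|X|-B)_+^2\le8(B/L)^2e^{-L}\le j^2e^{-L}/4 .
$$

Put $\eta=\|\psi_0-\psi_*\|_2$. Plancherel's identity and the inequalities of Minkowski and Jensen give
$$
(\mathbb E\eta^2)^{1/2}\le2^{-j}+\tfrac j2e^{-L/2}\le m^{-3}.
$$
Finally, $\||\psi_0|^2-|\psi_*|^2\|_1\le\eta(2+\eta)$. Averaging over $V_0$ proves the claim. ∎

### F. Proof of Proposition V.2

Put $\gamma=1/100$ and $\delta=e^{-L}$. Define the residuals
$$
r_1(u,z)=f(u,z)-f(w^\circ,z)-\langle\partial f(w^\circ,z),u-w^\circ\rangle
$$
and, using the iterates of stage $t$,
$$
r_{t+1}(u,z)=\sum_i\omega_i\big[f(u,z)-f(w_i,z)-\langle\partial f(w_i,z),u-w_i\rangle\big].
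$$
Then $0\le r_t\le4$, and $f(\cdot,z)-r_t(\cdot,z)$ is affine with slope $v_t(z)$. For a random head $u$, write
$$
p(u)=\mathbb EF(u)-F(w^*),\qquad a_t(u)=\mathbb E\,Pr_t(u,\cdot).
$$
Strong convexity and Young's inequality give, for every random vector $\xi$,
$$
\mathbb E|\langle\xi,u-w^*\rangle|\le\frac{\mathbb E\|\xi\|^2}{2\gamma\lambda}+\gamma p(u).\tag{2}
$$
Fix a stage $t$ and a comparator $u\in\{u_{t+1},\dots,u_K,w^*\}$. The comparator may be produced by a later stage.

*Step 1: the descent bound.* Define
$$
D=\sum_i\omega_i\Big[\langle g(w_i),w_i-u\rangle+\frac\lambda2\|w_i\|^2-\frac\lambda2\|u\|^2\Big].
$$
Lemma A.3 holds pathwise, so it applies to the random comparator $u$. We have $\|g(w_i)+\lambda w_i\|\le4$ and $\mathbb E\langle G_i,w_i-w^*\rangle=0$. Also $\bar G=\sum_i\omega_iG_i$ satisfies $\mathbb E\|\bar G\|^2\le2k/R$. Using (2),
$$
\mathbb ED\le\frac{2(16+\sigma^2k)}{\lambda R}+\sigma\,\mathbb E\langle\bar G,u-w^*\rangle\le\frac{CkL}{\lambda n_t^2}+\gamma p(u).\tag{3}
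$$

*Step 2: an identity.* Let $\bar w=\sum_i\omega_iw_i$. The definitions of $r_t$ and $r_{t+1}$ give
$$
D=\langle\theta_t,\bar w-u\rangle+\hat P\Big[\sum_i\omega_ir_t(w_i,\cdot)-r_t(u,\cdot)+r_{t+1}(u,\cdot)\Big]+\frac\lambda2\Big[\sum_i\omega_i\|w_i\|^2-\|u\|^2\Big].\tag{4}
$$
If $\theta_t$ is replaced by $Pv_t$ and $\hat P$ by $P$, the right side has expectation exactly $p(u_t)-p(u)+a_{t+1}(u)$.

We have $\mathbb E\|\theta_t-Pv_t\|^2\le ks_t^2$ and $p(\bar w)\le p(u_t)$. By (2), the first replacement changes the expectation by at most
$$
ks_t^2/(\gamma\lambda)+\gamma p(u_t)+\gamma p(u).\tag{5}
$$

*Step 3: from centroid to population.* Condition on all underlying independent randomness except the examples and the noises $G_i$ of stage $t$. This includes the examples, standard Gaussian vectors and random indices of later stages. The three residual terms in (4) then depend on the stage-$t$ examples only through the stage-$t$ trajectory.

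Replacing one example changes $g(w)$ by at most $4/n_t$. Lemma A.5 applies with $x=8/\sigma^2$, so the trajectory is $(1/200,\delta)$-private. Apply Lemma A.6 to each of the three terms. Replacing $\hat P$ by $P$ changes the expectation of (4) by at most
$$
\gamma\big[a_t(u_t)+a_t(u)+a_{t+1}(u)\big]+12\delta.\tag{6}
$$
Combining (3)–(6), with $\alpha_t=C\beta_t^2/\lambda+12\delta$,
$$
(1-\gamma)\big[p(u_t)+a_{t+1}(u)\big]\le\alpha_t+(1+2\gamma)p(u)+\gamma a_t(u_t)+\gamma a_t(u).\tag{7}
$$

*Step 4: contraction.* Define
$$
A_t=\max\big\{a_{t'}(u):\ t\le t'\le K,\ u\in\{u_{t'},\dots,u_K,w^*\}\big\}.
$$
Both $A_t$ and $\alpha_t$ are nonincreasing, and $A_1\le4$. Apply (7) at any stage $t'\ge t$ with $u=w^*$. This gives
$$
p(u_{t'})\le\frac{\alpha_t+2\gamma A_t}{1-\gamma}.\tag{8}
$$
Next apply (7) at each stage $t'$ with $t\le t'<K$, for every permitted comparator, and bound $p(u)$ by (8). Since $p(u_{t'})\ge0$,
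$$
A_{t+1}\le\Big[\frac1{1-\gamma}+\frac{1+2\gamma}{(1-\gamma)^2}\Big](\alpha_t+2\gamma A_t)\le3\alpha_t+\frac{A_t}8 .
$$
Put $\alpha=C\beta^2/\lambda+12\delta$, so that $\alpha_t\le4^{K-t}\alpha$. Iterating,
$$
A_K\le32\cdot8^{-K}+3\alpha\sum_{i\ge0}8^{-i}4^{i+1}=32\cdot8^{-K}+24\alpha .
$$
Inequality (8) with $t=t'=K$ now gives $p(u_K)\le2\alpha+8^{-K}$. ∎
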